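\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Strat}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{Constrained school choice with incomplete information:\\ a simple proof of equilibrium existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a clearinghouse limits the length of preference lists, students must decide where to apply without knowing whom they compete with. Gimbert, Mathieu and Mauras described this situation as a Bayesian game and proved that it has a symmetric equilibrium. Their theorem allows bounded measurable values, measurable scores, and any type distribution from which the students can draw distinct types. It is deduced from the existence theorem of Milgrom and Weber. We give a short direct proof under the same hypotheses, from Brouwer's theorem on a simplex, one weakly convergent subsequence in $L^2$, and bounded convergence. The proof does not approximate the payoff function, and it needs no set-valued or infinite-dimensional fixed point theorem.
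\end{abstract}

\section{Introduction}

Many school systems assign seats by the deferred acceptance procedure of Gale and Shapley \cite{GS62}, while capping the number of schools that a student may list. A good list then depends on the competition, which the student knows only statistically. Gimbert, Mathieu and Mauras \cite{GMM21} model this uncertainty by private types drawn from a public distribution. Their main general result, Theorem~4.1 of that paper, says that the resulting game always has a symmetric Bayes-Nash equilibrium.

Two features put this theorem beyond the reach of Nash's theorem for finite games. There may be a continuum of types, so strategies form an infinite-dimensional set. Moreover, utilities are only measurable in the types: even with smooth data, they can jump when two scores cross.

This paper gives a simpler proof of the theorem, with no added hypothesis. In particular, atoms, tied scores and arbitrary sets of admissible lists are allowed. Section~\ref{sec:model} recalls the game, and Section~\ref{sec:example} illustrates the idea. Section~\ref{sec:existence} contains the whole proof (Theorem~\ref{thm:existence}). Section~\ref{sec:convergence} records a by-product: for each $\varepsilon>0$, the strategies built in the proof are eventually ex-ante $\varepsilon$-equilibria (Theorem~\ref{thm:convergence}). The algorithmic and discretization results of \cite{GMM21} are not reproved here.

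\paragraph{Related work.}
The proof in \cite{GMM21} checks the hypotheses of Milgrom and Weber \cite{MW85}, and refers to \cite{CRVW04} for the change that yields symmetry. The work is done inside \cite{MW85}, by Prokhorov's theorem, approximation by continuous functions, and Glicksberg's fixed point theorem \cite{Gli52}. Balder \cite{Bal88} removed the topological assumptions on types, using a theorem on weak convergence of products of transition probabilities. Specializing this approach to finitely many actions gives the simplest earlier route that we know. It has three steps:
\begin{enumerate}
\item Show that the set of strategies is weakly compact.
\item Show that expected payoffs are jointly weakly continuous, by approximating the utility in $L^1$ with finite sums of products of one-player functions.
\item Show that the best response correspondence has a closed graph and nonempty convex values, and apply the Kakutani--Fan--Glicksberg theorem in a locally convex space.
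\end{enumerate}
Joint continuity followed by this fixed point theorem remains a standard method; see for instance \cite{GMP26}. Huang and Zhu \cite{HZ21} instead take a limit of discretized games. They assume that utilities are continuous in the types, which fails here.

Our ingredients come from several places. Repeatedly solving a finite game and adding a best response is the double oracle method of McMahan, Gordon and Blum \cite{MGB03}. For continuous payoffs on compact Euclidean strategy sets, its convergence was proved by Adam, Hor\v{c}\'ik, Kasl and Kroupa \cite{AHKK21} in the zero-sum case, and by Kroupa and Votroubek \cite{KV21} in general. The proofs of our two theorems adapt that argument, without its second extraction of a subsequence from the best responses. Lemma~\ref{lem:finite} is Nash's theorem for finite symmetric games \cite{Nas51}, proved by the usual projection argument for variational inequalities \cite[Chapter~I]{KS80}. Ui \cite{Ui16} also treats Bayesian equilibria as solutions of variational inequalities. Lemma~\ref{lem:limit} iterates the textbook argument that an integral operator with a bounded kernel turns weak convergence into strong convergence. Our contribution is to combine these ideas into a short and complete existence proof.

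\paragraph{Takeaway message.}
Of the three steps above, we keep only the first, and only for sequences. The approximation in the second step is unnecessary: if opponents are integrated out one at a time, bounded convergence applies to the utility itself. This also shows that the payoffs of the individual types converge in norm. Norm convergence lets us replace the third step by Brouwer's theorem and the single chain of inequalities~\eqref{eq:chain}. Symmetry needs no separate argument. The comparison concerns this game only, as \cite{MW85,Bal88} also cover infinite action sets.

\section{The model}\label{sec:model}

We use the game of \cite{GMM21}. There are $n$ students and $m$ schools, and $\mu$ is a Borel probability measure on the type space $T=[0,1]^d$. School $j$ has a capacity $c_j$, a bounded measurable value function $v_j:T\to\mathbb R_+$, and a measurable scoring function $s_j:T\to[0,1]$.

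Types are drawn without replacement. As in Equation~(1) of \cite{GMM21}, this means that $(t_1,\dots,t_n)$ has law $\mu^n$ conditioned on the set $D\subseteq T^n$ of tuples with distinct entries. The game is defined exactly when $Z=\mu^n(D)>0$.

The action set $A$ is any nonempty set of preference lists over the schools, for example the lists of length at most $\ell$. It is finite. Each student sees her own type and submits a list from $A$. The schools rank students by score, with ties broken uniformly at random, and student-proposing deferred acceptance is run. A student of type $t$ earns $v_j(t)$ if she is placed in school $j$, and $0$ if she is not placed.

A \emph{strategy} is a measurable function $p:T\times A\to[0,1]$ with $\sum_{a\in A}p(t,a)=1$ for all $t$. Here $p(t,a)$ is the probability that type $t$ submits list $a$. Let $\Strat$ be the set of strategies. We call $p$ a \emph{symmetric equilibrium} if, when all students play $p$, none can raise her expected utility by switching to another strategy. If none can raise it by more than $\varepsilon$, we call $p$ a symmetric (ex-ante) \emph{$\varepsilon$-equilibrium}.

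\section{A motivating example}\label{sec:example}

Take two students with types uniform on $[0,1]$, and two schools with one seat, value $1$ and score $s_j(t)=t$. Each student applies to one school. Against an opponent playing $p$, a student of type $t$ who applies to school $a$ expects
\[
u_p(t,a)=1-\int_t^1p(t',a)\dd t'.
\]
For $k\ge1$, let $p_k$ alternate between the two schools on consecutive intervals of length $2^{-k}$. Any two of these strategies disagree on half of the types, so no subsequence converges pointwise. Nevertheless, $u_{p_k}(t,a)$ tends to $(1+t)/2$ for every $(t,a)$, and this is the payoff against an opponent who tosses a fair coin. The strategies converge only weakly, but the payoffs against them converge pointwise. Lemma~\ref{lem:limit} shows that weak convergence has this effect in every instance of the game.

\section{Existence of a Bayes-Nash equilibrium}\label{sec:existence}

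Apart from basic integration theory, we use three textbook facts.
\begin{itemize}
\item[(B)] A continuous map from a finite-dimensional simplex to itself has a fixed point (Brouwer).
\item[(P)] The nearest-point projection $\pi$ of $\mathbb R^k$ onto a simplex $\Delta\subseteq\mathbb R^k$ is continuous, and satisfies $(z-\pi(z))\cdot(y-\pi(z))\le0$ for all $z\in\mathbb R^k$ and $y\in\Delta$.
\item[(W)] A bounded sequence in a Hilbert space $H$ has a subsequence $(p_k)$ that converges weakly to some $p\in H$, meaning that $\ip{p_k}{f}\to\ip pf$ for all $f\in H$.
\end{itemize}

\subsection{Induced normal form}

Let $X=T\times A$, and let $\nu$ be the product of $\mu$ with the counting measure on $A$. This is a finite measure. Write $\ip fh=\int fh\dd\nu$ and $\|f\|_1=\int|f|\dd\nu$. Every strategy is a probability density with respect to $\nu$, and is bounded by $1$.

For $x_i=(t_i,a_i)\in X$, let $w(x_1,\dots,x_n)$ be the utility of student $1$, averaged over tie-breaking, and set
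\[
g(x_1,\dots,x_n)=w(x_1,\dots,x_n)\,\mathbf 1_D(t_1,\dots,t_n)/Z.
\]
The function $g$ is bounded and measurable. Indeed, once the lists are fixed, the probability that student~$1$ is placed in school $j$ depends only on the outcomes of finitely many comparisons between scores. It is therefore constant on each cell of a finite measurable partition of $T^n$. Multiplying it by $v_j(t_1)$ and summing over $j$ gives $w$.

For $p\in\Strat$, define the bounded measurable function
\[
u_p(x_1)=\int_{X^{n-1}}g(x_1,\dots,x_n)\,p(x_2)\cdots p(x_n)\dd\nu(x_2)\cdots\mathrm d\nu(x_n).
\]
By Fubini's theorem, student $1$ expects $\ip q{u_p}$ when she plays $q$ and the others play $p$. The same holds for every student, since neither the type distribution nor the mechanism depends on their names. Thus $p$ is a symmetric equilibrium if and only if
\begin{equation}\label{eq:equilibrium}
\ip q{u_p}\le\ip p{u_p}\qquad\text{for all }q\in\Strat.
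\end{equation}

The theorem in \cite{GMM21} is stated for the induced normal form $\mathcal G_\mu$, in which a student chooses a probability measure on $X$ with marginal $\mu$ on $T$. Such a measure is at most $\nu$, so by the Radon--Nikodym theorem these measures are exactly the $q\dd\nu$ with $q\in\Strat$. The payoff of student $1$ in $\mathcal G_\mu$ is the integral of $g$ against the product of the chosen measures. Hence \eqref{eq:equilibrium} also says that $p\dd\nu$ is a symmetric equilibrium of $\mathcal G_\mu$.

\subsection{Existence theorem}

The first lemma rules out finitely many deviations, and the second lets us pass to a limit.

\begin{lemma}\label{lem:finite}
For any $b_1,\dots,b_k\in\Strat$, there is $p\in\Strat$ such that $\ip{b_r}{u_p}\le\ip p{u_p}$ for $r=1,\dots,k$.
\end{lemma}

\begin{proof}
For $\lambda$ in the probability simplex $\Delta\subseteq\mathbb R^k$, put $p_\lambda=\sum_r\lambda_rb_r\in\Strat$ and $h_r(\lambda)=\ip{b_r}{u_{p_\lambda}}$. Each $h_r$ is a polynomial in $\lambda$. By (B), the continuous map $\lambda\mapsto\pi(\lambda+h(\lambda))$ has a fixed point $\lambda\in\Delta$. By (P), we have $h(\lambda)\cdot(y-\lambda)\le0$ for all $y\in\Delta$. Taking for $y$ the $r$-th vertex gives $h_r(\lambda)\le h(\lambda)\cdot\lambda=\ip{p_\lambda}{u_{p_\lambda}}$.
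\end{proof}

\begin{lemma}\label{lem:limit}
Every sequence in $\Strat$ has a subsequence $(p_k)$ such that, for some $p\in\Strat$,
\[
\|u_{p_k}-u_p\|_1\to0\qquad\text{and}\qquad\ip{p_k}{u_{p_k}}\to\ip p{u_p}.
\]
\end{lemma}

\begin{proof}
By (W), a subsequence $(p_k)$ converges weakly in $L^2(\nu)$ to some $p$. Testing against the indicator of $\{p<0\}$ shows that $p\ge0$ almost everywhere. Testing against the indicator of $B\times A$ gives $\int_B\sum_ap(t,a)\dd\mu(t)=\mu(B)$ for every measurable $B\subseteq T$, so $\sum_ap(t,a)=1$ almost everywhere. After a change on a null set of types, $p\in\Strat$.

If measurable functions $f_k:X\to\mathbb R$ are uniformly bounded and converge pointwise to $f$, then
\begin{equation}\label{eq:step}
|\ip{p_k}{f_k}-\ip pf|\;\le\;\|f_k-f\|_1+|\ip{p_k-p}{f}|\;\longrightarrow\;0.
\end{equation}
The first term tends to $0$ by bounded convergence, and the second by weak convergence.

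Now integrate out the students one at a time. For $q\in\Strat$, put $g^n_q=g$ and
\[
g^{i-1}_q(x_1,\dots,x_{i-1})=\ip q{g^i_q(x_1,\dots,x_{i-1},\cdot\,)}\qquad(i=n,\dots,1).
\]
By Fubini's theorem these functions are measurable, with $g^1_q=u_q$ and $g^0_q=\ip q{u_q}$. They are bounded by $\sup|g|$, because $q$ is a probability density. We claim that $g^i_{p_k}\to g^i_p$ pointwise for every $i$. This is trivial for $i=n$. To pass from $i$ to $i-1$, fix $x_1,\dots,x_{i-1}$ and apply \eqref{eq:step} to $f_k=g^i_{p_k}(x_1,\dots,x_{i-1},\cdot\,)$. The case $i=1$, with bounded convergence, gives the first limit of the lemma. The case $i=0$ is the second.
\end{proof}

\begin{theorem}[Theorem 4.1 of \cite{GMM21}]\label{thm:existence}
The Bayesian game of Section~\ref{sec:model}, and hence the game $\mathcal G_\mu$, has a symmetric equilibrium.
\end{theorem}

\begin{proof}
Fix an order on $A$ and any $b_1\in\Strat$. For $k=1,2,\dots$, define two strategies:
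\begin{itemize}
\item $p_k$ is given by Lemma~\ref{lem:finite} applied to $b_1,\dots,b_k$;
\item $b_{k+1}$ makes each type $t$ submit the first list $a$ that maximizes $u_{p_k}(t,a)$.
\end{itemize}
Since $A$ is finite, $b_{k+1}$ is measurable. For all $q\in\Strat$ and $k<k'$,
\begin{equation}\label{eq:chain}
\begin{aligned}
\ip q{u_{p_k}}&\le\ip{b_{k+1}}{u_{p_k}}\\
&\le\ip{b_{k+1}}{u_{p_{k'}}}+\|u_{p_k}-u_{p_{k'}}\|_1\\
&\le\ip{p_{k'}}{u_{p_{k'}}}+\|u_{p_k}-u_{p_{k'}}\|_1.
\end{aligned}
\end{equation}
The three inequalities use, in order, the choice of $b_{k+1}$, the bound $0\le b_{k+1}\le1$, and the choice of $p_{k'}$ together with $k+1\le k'$.

Apply Lemma~\ref{lem:limit} to $(p_k)$, and let $k<k'$ tend to infinity along the resulting subsequence. The first expression in \eqref{eq:chain} tends to $\ip q{u_p}$, and the last tends to $\ip p{u_p}$. This proves \eqref{eq:equilibrium}.
\end{proof}

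\section{Convergence theorem}\label{sec:convergence}

Existence required only a subsequence of the strategies $p_k$. The quality of these strategies can be controlled along the whole sequence. Here $\mu$ stays fixed, unlike in the convergence theorem of \cite{GMM21}, and no hypothesis is added to those of Section~\ref{sec:model}.

\begin{theorem}\label{thm:convergence}
Let $(p_k)$ be the sequence built in the proof of Theorem~\ref{thm:existence}. For every $\varepsilon>0$, all but finitely many $p_k$ are symmetric $\varepsilon$-equilibria.
\end{theorem}

\begin{proof}
Suppose that infinitely many are not, and apply Lemma~\ref{lem:limit} to them. Since \eqref{eq:chain} holds for all $k<k'$, the limit $p$ again satisfies \eqref{eq:equilibrium}. Therefore, for every $q\in\Strat$,
\[
\ip q{u_{p_k}}-\ip{p_k}{u_{p_k}}\le\|u_{p_k}-u_p\|_1+\ip p{u_p}-\ip{p_k}{u_{p_k}}.
\]
The right-hand side does not depend on $q$ and tends to $0$ along the subsequence, which is a contradiction.
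\end{proof}

\section{Conclusion and open questions}

We have derived the existence theorem of Gimbert, Mathieu and Mauras from Brouwer's theorem and one passage to the limit. Once $g$ is defined, the argument uses only that $g$ is bounded and measurable and that $A$ is finite. It therefore solves \eqref{eq:equilibrium} for any such $g$, over any probability space of types. Two questions are not addressed by this proof.
\begin{itemize}
\item \textbf{Number of rounds.} Theorem~\ref{thm:convergence} gives no rate. Does the structure of deferred acceptance give a useful bound on the first $k$ for which $p_k$ is an $\varepsilon$-equilibrium?
\item \textbf{The role of Brouwer's theorem.} For finitely many equally likely types with distinct scores, \cite{GMM21} constructs an equilibrium directly when the schools share one ranking. For which other markets can existence be proved without a topological fixed point theorem?
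\end{itemize}

\begin{thebibliography}{CRVW04}

\bibitem[AHKK21]{AHKK21}
L.~Adam, R.~Hor\v{c}\'ik, T.~Kasl and T.~Kroupa.
Double oracle algorithm for computing equilibria in continuous games.
In \emph{Proceedings of AAAI}, pages 5070--5077, 2021.

\bibitem[Bal88]{Bal88}
E.~J. Balder.
Generalized equilibrium results for games with incomplete information.
\emph{Mathematics of Operations Research}, 13(2):265--276, 1988.

\bibitem[CRVW04]{CRVW04}
S.-F. Cheng, D.~M. Reeves, Y.~Vorobeychik and M.~P. Wellman.
Notes on equilibria in symmetric games.
In \emph{Workshop on Game Theoretic and Decision Theoretic Agents}, 2004.

\bibitem[Gli52]{Gli52}
I.~L. Glicksberg.
A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points.
\emph{Proceedings of the American Mathematical Society}, 3:170--174, 1952.

\bibitem[GMM21]{GMM21}
H.~Gimbert, C.~Mathieu and S.~Mauras.
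Constrained school choice with incomplete information.
arXiv:2109.09089, 2021.

\bibitem[GMP26]{GMP26}
M.~Greinecker, M.~Meier and K.~Podczeck.
Sequential equilibria in a class of infinite extensive form games.
arXiv:2604.25784, 2026.

\bibitem[GS62]{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem[HZ21]{HZ21}
L.~Huang and Q.~Zhu.
Convergence of Bayesian Nash equilibrium in infinite Bayesian games under discretization.
arXiv:2102.12059, 2021.

\bibitem[KS80]{KS80}
D.~Kinderlehrer and G.~Stampacchia.
\emph{An Introduction to Variational Inequalities and Their Applications}.
Academic Press, 1980.

\bibitem[KV21]{KV21}
T.~Kroupa and T.~Votroubek.
Multiple oracle algorithm to solve continuous games.
arXiv:2109.04178, 2021.

\bibitem[MGB03]{MGB03}
H.~B. McMahan, G.~J. Gordon and A.~Blum.
Planning in the presence of cost functions controlled by an adversary.
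In \emph{Proceedings of ICML}, 2003.

\bibitem[MW85]{MW85}
P.~R. Milgrom and R.~J. Weber.
Distributional strategies for games with incomplete information.
\emph{Mathematics of Operations Research}, 10(4):619--632, 1985.

\bibitem[Nas51]{Nas51}
J.~Nash.
Non-cooperative games.
\emph{Annals of Mathematics}, 54(2):286--295, 1951.

\bibitem[Ui16]{Ui16}
T.~Ui.
Bayesian Nash equilibrium and variational inequalities.
\emph{Journal of Mathematical Economics}, 63:139--146, 2016.

\end{thebibliography}
\end{document}
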